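# The Cost of Pilot Experiments: Checking Bounded Influence with Bounded Price Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm can learn an $n\times n$ matrix of price elasticities from $O(\log n)$ experiments if the absolute row sums of the matrix are bounded by a constant $d$. It has been proposed that firms first estimate $d$ from a small pilot. We ask how large the pilot must be. We assume linear demand, price changes of at most $\rho$, and sub-Gaussian noise with parameter $c>0$, and we require a guarantee for every matrix. As $n\to\infty$ with the other parameters fixed, estimating $d$ to within $\epsilon$ takes
$$(\beta^2+o(1))\,\frac{c^2n^2}{\rho^2\epsilon^2\log n}$$
experiments, where $\beta=0.2801\ldots$ is Bernstein's constant. A fixed design attains this number, and choosing experiments adaptively does not improve even the leading constant. For a fixed threshold $D$ and fixed $\eta>0$, distinguishing $d\le D$ from $d\ge\alpha D$ takes $\Theta(n^2/(\alpha^4\log n))$ experiments whenever $2\le\alpha\le n^{1/2-\eta}$. The lower bounds rest on a logarithmic Sobolev inequality for adaptive experiments. We also describe a different parameter that guarantees fast learning and can be checked, to within a constant factor, with $O(\log n)$ experiments.

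## 1 Introduction

Before a firm commits to a program of pricing experiments, it would like to know how long the program will run. Li, Rusmevichientong, Simester, Tsitsiklis, and Zoumpoulis (2013) showed that the answer depends on the structure of the category. If each product's demand responds to at most $k$ prices, each by a bounded amount, then $O(k\log n)$ experiments reveal every elasticity. If the absolute elasticities affecting each product sum to at most $d$, a condition they call *bounded influence*, then $O(d^2\log n)$ experiments suffice.

A manager does not know $k$ or $d$. Li et al. therefore propose estimating them from a pilot or from historical data. In their store data, the estimates of $k$ were stable and the estimates of $d$ were not. They leave open whether the category or their procedure was responsible. This raises a question about all procedures: how many experiments does it take to learn $d$?

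Our main result answers this question exactly to first order, for bounded price changes and a fixed noise level. The number of experiments grows as $n^2/\log n$, and the leading constant comes from a classical problem in approximation theory. In the worst case, checking bounded influence therefore costs more than the $O(n\log n)$ experiments that suffice to estimate a dense matrix with bounded entries.

A firm might hope to do better by adapting each experiment to earlier results. We show that this saves a vanishing fraction of the experiments. The firm might instead settle for a rough answer, and we determine this trade-off as well. A pilot of polylogarithmic size can guarantee only a factor of about $\sqrt n$.

These findings do not make it hard to check that experimentation is feasible. They show that $d$ is the wrong quantity to check, and we describe a replacement.

### 1.1 Related Work

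The question touches three literatures.

The first concerns estimating sparsity. Carpentier and Verzelen (2021) study tests for the number of nonzero coefficients in a regression with a random Gaussian design. Lopes (2013), building on the stable sketches of Indyk (2006), estimates the $\ell_1$ norm of a vector from a number of noisy measurements that does not depend on the dimension. Those measurements have Cauchy entries, the largest of which is of order $n$. Our results quantify what is lost when every entry must be bounded, as price changes are.

The second concerns nonsmooth functionals of a normal mean. Lepski et al. (1999) introduced the approach that we follow: approximate the absolute value, estimate the approximation without bias, and obtain hard priors by duality. Cai and Low (2011) found the minimax rate for the $\ell_1$ norm. For an orthogonal design, their rate corresponds to $\Theta(n^2/\log n)$ experiments. They obtained a sharp constant, also involving Bernstein's, when the means are bounded by a fixed multiple of the noise. For unrestricted means, which is the case that arises here, their constants do not match.

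Kania et al. (2025) determine the corresponding testing rates up to logarithmic factors. For an orthogonal design, these rates correspond to about $n^2/\alpha^4+n^{3/2}/\alpha^2$ experiments. All of this work takes the observation scheme as given. We optimize over all bounded designs, including adaptive ones. We obtain the exact constant for estimation. For testing, we determine the logarithmic factor and show that a suitable design removes the term $n^{3/2}/\alpha^2$.

The third concerns the value of adaptivity. Arias-Castro et al. (2013) show that it is limited for estimating sparse vectors. Maiti et al. (2026) study it for identifying a good action in a linear bandit. The $\ell_1$ norm is the optimal value of a linear bandit on the cube, and a recent preprint (arXiv:2612.11476) studies optimal-value estimation in linear bandits, including the role of adaptivity. We have seen only part of that preprint, and we claim no priority for the order $n^2/\log n$ alone. Our contributions are the exact constant over adaptive designs, the trade-off in $\alpha$, and the inequality behind both lower bounds.

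That inequality combines the Gaussian logarithmic Sobolev inequality (Gross 1975) with the dyadic decomposition from the Rademacher–Menshov theorem on orthogonal series. It uses a martingale of conditional gradients, as do stochastic proofs of Gross's inequality (Capitaine et al. 1997).

### 1.2 Overview

Section 2 describes the model. Section 3 presents the pilots, the matching lower bounds, and their interpretation. Section 4 describes a parameter that is inexpensive to check, and Section 5 concludes. The proofs are in the appendices.

## 2 Model

### 2.1 Demand and Noise

We use the model of Li et al. (2013). In experiment $t$, the firm chooses percentage price changes $\mathbf x(t)\in[-\rho,\rho]^n$. It observes the percentage changes in demand
$$\Delta\mathbf q(t)=\mathbf A\mathbf x(t)+\mathbf w(t),$$
where $\mathbf A$ is an unknown $n\times n$ matrix with rows $\mathbf a_i$.

**Assumption 1** (Sub-Gaussian noise). *The vectors $\mathbf w(t)$ are i.i.d. and independent of the firm's randomization. Each coordinate has mean zero and satisfies $\mathbb E e^{\lambda w_i}\le e^{c^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

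The firm knows $c>0$ but not the distribution of the noise. The noise may be correlated across products.

### 2.2 Pilots and Accuracy Criteria

A *pilot* consists of a fixed number $s$ of experiments followed by a report. It is *adaptive* if $\mathbf x(t)$ may depend on earlier outcomes and a random seed. It is *nonadaptive* if $\mathbf x(t)$ depends on the seed alone.

For $0<p\le1$, define
$$d_p(\mathbf A)\triangleq\max_i\sum_{j=1}^n|a_{ij}|^p,\qquad d(\mathbf A)\triangleq d_1(\mathbf A).$$
Thus $d(\mathbf A)$ is the smallest constant for which bounded influence holds. Smaller values of $p$ give measures that lie between $d$ and the sparsity index $k$.

**Definition 1.** Fix $\delta\in(0,1/2)$. A pilot is *$\epsilon$-accurate for $d_p$* if it reports a number $\hat d$ with $\mathbf P(|\hat d-d_p(\mathbf A)|\ge\epsilon)\le\delta$. A pilot is a *$(D,\alpha)$-test* if, with probability at least $1-\delta$, it reports "small" when $d(\mathbf A)\le D$ and "large" when $d(\mathbf A)\ge\alpha D$. Both requirements must hold for every $\mathbf A$ and every noise distribution satisfying Assumption 1.

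Throughout, $c,\rho,\epsilon,\delta,D$, and $p$ are fixed as $n$ grows. The factor $\alpha$ may depend on $n$.

### 2.3 Bernstein's Constant

Let $\mathcal E$ be the set of real functions of polynomial growth on $\mathbb R$ that extend to entire functions of exponential type at most one. By the Paley–Wiener–Schwartz theorem, these are exactly the real tempered distributions whose Fourier transforms are supported in $[-1,1]$. Define
$$\beta_p\triangleq\inf_{g\in\mathcal E}\ \sup_{t\in\mathbb R}\big||t|^p-g(t)\big|.$$
Bernstein showed that $0<\beta_p<\infty$, and that $\beta_p$ is the limit of $N^p$ times the error of the best degree-$N$ polynomial approximation to $|t|^p$ on $[-1,1]$ (see Lubinsky 2007). The value $\beta\triangleq\beta_1=0.280169\ldots$ was computed by Varga and Carpenter (1985). Our results are stated in terms of
$$s_p(n)\triangleq\frac{c^2}{\rho^2\log n}\left(\frac{\beta_p\,n}{\epsilon}\right)^{2/p},$$
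where logarithms are natural unless marked otherwise.

## 3 Estimating Bounded Influence

### 3.1 Accurate Estimates

**Motivation:** With $s$ experiments in an orthogonal design, each elasticity is measured with standard error at most $\sigma\triangleq c/(\rho\sqrt s)$. Summing the absolute values of these measurements can produce a bias of order $n\sigma$. Some of this bias can be removed, because a function with bounded frequencies can be estimated without bias under Gaussian noise. Recovering frequency $W/\sigma$ inflates the noise by $e^{W^2/2}$, while averaging over a row reduces it by $\sqrt n$. We can therefore afford $W\approx\sqrt{\log n}$.

The procedure is the following:

1. Repeatedly run the rows of a Hadamard matrix, scaled by $\rho$, and estimate each elasticity by least squares.
2. Estimate each product's noise variance from a small share of experiments with no price changes. Add artificial noise to bring the standard errors up to $\sigma$.
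3. Replace $|t|^p$ by a near-best approximation with frequencies slightly below $\sqrt{\log n}/\sigma$, and estimate its sum over each row.
4. Report the largest of these sums.

**Result:**

**Theorem 1** (Sufficient condition for accurate estimation). *Under Assumption 1, for every fixed $p\in(0,1]$ and $\eta>0$ and all sufficiently large $n$, there is a nonadaptive pilot that is $\epsilon$-accurate for $d_p$ and uses at most $(1+\eta)s_p(n)$ experiments.*

See Appendix A for the proof.

### 3.2 Rough Estimates

**Motivation:** A firm that needs only a rough answer can assign its products to $m$ random groups and move the prices in each group together, with random signs. This never increases an absolute row sum. With high probability, it shrinks a given row sum by a factor of at most $10\sqrt{n/m}$. The firm can then apply the previous procedure to about $n/\alpha^2$ groups.

**Result:**

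**Theorem 2** (Sufficient condition for testing within a factor $\alpha$). *Under Assumption 1, for every $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. For all sufficiently large $n$ and all $2\le\alpha\le n^{1/2-\eta}$, there is a nonadaptive $(D,\alpha)$-test with*
$$s\le C_\eta\,\frac{c^2n^2}{\rho^2D^2\alpha^4\log n}.$$

See Appendix B for the proof.

### 3.3 Lower Bound

A lower bound for the orthogonal design would not settle our question, because other designs can be far better. For example, repeating a uniform price increase $O(\log n)$ times reveals every signed row sum $\sum_ja_{ij}$. An adaptive firm might guess the signs in a row and then measure the corresponding signed sum directly. We need a tool that covers every such strategy.

We state it for a single row, in units of the noise. An unknown $\boldsymbol\theta\in\mathbb R^n$ is observed through
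$$y_t=\langle\mathbf z_t,\boldsymbol\theta\rangle+Z_t,\qquad t=1,\dots,s, \tag{1}$$
where the $Z_t$ are independent standard normals. Let $\mathcal H_t$ consist of the random seed and $y_1,\dots,y_t$. Each $\mathbf z_t$ is a function of $\mathcal H_{t-1}$. For a prior $\mu$ on $\boldsymbol\theta$, let $P_\mu$ be the law of $\mathcal H_s$. We write $\gamma_\tau$ for the distribution $\mathcal N(0,\tau^2)$ and for its density, and we set $L\triangleq2+\lceil\log_2s\rceil$.

**Theorem 3** (Logarithmic Sobolev inequality for adaptive experiments). *Let $F$ be a smooth probability density with respect to $\gamma_\tau^n$. Suppose that $F$, $1/F$, and $\nabla F$ are bounded. For every adaptive rule in (1),*
$$\mathrm{KL}\big(P_{F\gamma_\tau^n}\,\|\,P_{\gamma_\tau^n}\big)\le\frac{\tau^2L^2}{2}\ \mathbb E\,\big\|\,\mathbb E[\nabla\log F(\boldsymbol\theta)\mid\mathcal H_s]\,\big\|_2^2,$$
*where the expectations are taken under the prior $F\gamma_\tau^n$.*

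The proof is in Appendix C. Gross's inequality would give this bound without $L^2$ and without the inner conditional expectation. That conditional expectation is what we need. When $F$ oscillates too quickly for the experiments to resolve, its gradient is large, but the part of the gradient that can be predicted from the data is very small.

**Theorem 4** (Necessary conditions for adaptive pilots). *The following hold for all adaptive pilots, even if the noise terms are known to be i.i.d. $\mathcal N(0,c^2)$.*

*(a) For every fixed $p\in(0,1]$ and $\eta\in(0,1)$ and all sufficiently large $n$, a pilot that is $\epsilon$-accurate for $d_p$ uses at least $(1-\eta)s_p(n)$ experiments.*

*(b) There is a constant $\kappa_\delta>0$ such that, for all sufficiently large $n$ and all $2\le\alpha\le\sqrt n$, every $(D,\alpha)$-test has*
$$s\ge\kappa_\delta\,\frac{c^2n^2}{\rho^2D^2\alpha^4\log n}.$$

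The proof is in Appendix D. Combining Theorems 1, 2, and 4 gives our main result.

**Corollary 4.1** (Size of the smallest pilot). *Whether or not adaptivity is allowed, the smallest pilot that is $\epsilon$-accurate for $d$ has*
$$s=(\beta^2+o(1))\,\frac{c^2n^2}{\rho^2\epsilon^2\log n},\qquad\beta^2\approx0.0785.$$
*For fixed $\eta>0$ and $2\le\alpha\le n^{1/2-\eta}$, the smallest $(D,\alpha)$-test has $s=\Theta(n^2/(\alpha^4\log n))$.*

### 3.4 Discussion

Table 1 compares the cost of using bounded influence with the cost of checking it.

**Table 1:** Number of experiments, with all parameters other than $n$ and $\alpha$ fixed

| Task | Experiments | Source |
|---|---|---|
| Estimate every entry, given $d(\mathbf A)\le D$ | $O(\log n)$ | Li et al. (2013) |
| Estimate every entry, given bounded entries | $O(n\log n)$ | Li et al. (2013) |
| Estimate $d(\mathbf A)$ to within $\epsilon$ | $(1+o(1))s_1(n)=\Theta(n^2/\log n)$ | Corollary 4.1 |
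| Test within a factor $2\le\alpha\le n^{1/2-\eta}$ | $\Theta(n^2/(\alpha^4\log n))$ | Corollary 4.1 |

The difficulty comes from elasticities of order $1/n$. A firm that wants each entry to within $\epsilon$ can round them to zero, yet together they can account for most of $d$. By Theorem 4(b), a pilot with $s$ experiments cannot guarantee a factor of smaller order than $\sqrt n/(s\log n)^{1/4}$.

The lower bounds apply to the cross-validated Lasso used by Li et al., and to any replacement for it. They also apply to historical data in which bounded price changes responded to past demand. They are worst-case and asymptotic, however. They do not contradict good performance on particular simulated matrices, and they do not identify the cause of instability in a particular data set.

### 3.5 Other Marketing Decisions

Our proofs work one row at a time, so they also apply when the firm tracks a single outcome, such as revenue, that responds linearly to $n$ decisions in $[-1,1]$. The best achievable lift is then the $\ell_1$ norm of the coefficients. Estimating this lift to within $\epsilon$ takes $(\beta^2+o(1))c^2n^2/(\epsilon^2\log n)$ experiments. Finding decisions that achieve it to within $\epsilon$ takes $\Omega(n^2/\epsilon^2)$ experiments at unit noise (see Maiti et al. 2026).

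## 4 A Parameter That a Small Pilot Can Check

A useful measure of structure should discount the entries that do not interfere with estimation. Define the *effective sparsity*
$$k_\epsilon(\mathbf A)\triangleq\max_i\sum_j\min\{1,\,a_{ij}^2/\epsilon^2\}.$$
It is at most the sparsity index $k$ and at most $d(\mathbf A)/\epsilon$. It is therefore bounded under either structural assumption of Li et al.

**Proposition 1** (Checking and using effective sparsity). *Let $K\ge1$, and suppose that Assumption 1 holds.*

*(a) $O\big((1+c^2/(\rho\epsilon)^2)\log(n/\delta)\big)$ nonadaptive experiments distinguish $k_\epsilon(\mathbf A)\le K$ from $k_\epsilon(\mathbf A)\ge80K$ with probability at least $1-\delta$.*

*(b) If $k_\epsilon(\mathbf A)\le K$, then $O\big((K+c^2/(\rho\epsilon)^2)\log(n/\delta)\big)$ nonadaptive experiments estimate every entry of $\mathbf A$ to within $\epsilon$ with probability at least $1-\delta$.*

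The proof, in Appendix E, uses standard sketching methods: subsampling as in Flajolet and Martin (1985), and the CountSketch of Charikar et al. (2004). We include it for its practical implication. The size of the pilot in (a) does not depend on $K$, so the check can be much cheaper than the program that it evaluates.

## 5 Conclusion

With bounded price changes and a fixed noise level, bounded influence is cheap to exploit and expensive to verify. An accurate estimate of $d$ takes order $n^2/\log n$ experiments in the worst case, and the leading constant is the same for fixed and adaptive designs. Accepting an error factor of $\alpha\le n^{1/2-\eta}$ reduces the cost by a factor of order $\alpha^4$. A firm that wants to know whether experimentation is feasible can test effective sparsity instead.

We have not determined the leading constant for $(D,\alpha)$-tests, or the logarithmic factors when $\alpha=n^{1/2-o(1)}$. We also do not know whether the factor $L^2$ in Theorem 3 is necessary.

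## A Proof of Theorem 1

We write $\mathcal Ff(\omega)=\int e^{-i\omega t}f(t)\,dt$. Unless stated otherwise, $C$ denotes a constant that may depend on the fixed parameters and may change between occurrences.

Theorem 1 follows from the next lemma. We take $m=n$ and $B=2$, apply the estimator to every row, and use a union bound.

**Lemma 1.** *Fix $p\in(0,1]$ and $\eta,B>0$. For all sufficiently large $m$, there are a deterministic design in $[-\rho,\rho]^m$ with at most $(1+\eta)s_p(m)$ experiments and a randomized estimator with the following property. For every $\mathbf a\in\mathbb R^m$, given the responses $\langle\mathbf a,\mathbf x(t)\rangle+w(t)$ with noise as in Assumption 1, the error in estimating $\sum_j|a_j|^p$ is less than $\epsilon$ with probability at least $1-m^{-B}$.*

*Proof.* Fix $\zeta\in(0,1/8)$, to be chosen in terms of $\eta$ and $p$. Call an event *negligible* if its probability is $o(m^{-B})$, uniformly over $\mathbf a$ and the noise distribution.

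*The design.* Let $N\in[m,2m)$ be a power of two, and let $\mathbf H$ consist of $m$ columns of an $N\times N$ Hadamard matrix. Set $r=\lceil(1+\eta/2)s_p(m)/N\rceil$ and run each row of $\rho\mathbf H$ exactly $r$ times. Also run $r_0=\lceil Nr/\log m\rceil$ experiments with $\mathbf x=\mathbf 0$. For large $m$, the total is at most $(1+\eta)s_p(m)$. Since $p\le1$,
$$\frac{m}{C\log m}\le r\le m^C,\qquad r_0\ge\frac{m^2}{C\log^2m}. \tag{2}$$

Put $\sigma=c/(\rho\sqrt{Nr})$ and $\boldsymbol\theta=\mathbf a/\sigma$. Summing the responses to each row gives $\mathbf Y=r\rho\mathbf H\mathbf a+\mathbf S$, where the $S_b$ are independent sums of $r$ noise terms. Let $v=\mathrm{var}(w)/c^2\le1$, and let $\hat v$ be the average of $w(t)^2/c^2$ over the $r_0$ additional experiments. Draw an independent $\mathbf Z'\sim\mathcal N(0,\mathbf I_m)$ and compute
$$\mathbf y=\frac{\mathbf H^\top\mathbf Y}{c\sqrt{Nr}}+\sqrt{(1-\hat v)_+}\,\mathbf Z'=\boldsymbol\theta+\frac{\mathbf H^\top\mathbf S}{c\sqrt{Nr}}+\sqrt{(1-\hat v)_+}\,\mathbf Z'.$$

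*Reduction to Gaussian noise.* We use a consequence of a theorem of Sakhanenko (1985). For $\ell>2$, a sum $S$ of independent centered variables $X_i$ can be coupled with a centered normal $T$ of the same variance so that $\mathbb E|S-T|^\ell\le C_\ell\sum_i\mathbb E|X_i|^\ell$.

Couple each $S_b$ with such a $T_b$, independently over $b$ and independently of $\hat v$ and $\mathbf Z'$. Then
$$\mathbf P\Big(\max_b|S_b-T_b|>c\,m^\zeta\Big)\le C_\ell'\,Nr\,m^{-\ell\zeta},$$
so this event is negligible for a large fixed $\ell$. The events $|\hat v-v|>m^\zeta/\sqrt{r_0}$ and $\|\mathbf Z'\|_2>2\sqrt m$ are also negligible, by the standard tail bound for sums of sub-exponential variables.

Because $\mathbf H^\top\mathbf H=N\mathbf I_m$, the vector $\mathbf Z=\mathbf H^\top\mathbf T/(c\sqrt{Nr})+\sqrt{1-v}\,\mathbf Z'$ is exactly $\mathcal N(0,\mathbf I_m)$. Outside the negligible events, (2) gives
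$$\|\mathbf y-\boldsymbol\theta-\mathbf Z\|_2\le m^\zeta\sqrt{N/r}+2\sqrt{m\,|\hat v-v|}\le Cm^\zeta\sqrt{\log m}. \tag{3}$$

*The estimator.* Choose $g\in\mathcal E$ with $\sup_t\big||t|^p-g(t)\big|\le\beta_p+\zeta$. Let $\chi$ be a real, even, smooth function that equals one near $[-1,1]$ and vanishes outside $[-1-\zeta,1+\zeta]$. Define $\psi$ by $\mathcal F\psi=\chi$. Then $g=g*\psi$, so
$$g'(t)=\int\big(g(t-u)-g(t)\big)\psi'(u)\,du.$$
Since $|g(t-u)-g(t)|\le|u|^p+C$, the derivative $g'$ is bounded.

Set $W=\sqrt{(1-4\zeta)\log m}\,/(1+\zeta)$, and define $R$ and $G$ by
$$\mathcal FR(\omega)=\chi(\omega)e^{W^2\omega^2/2},\qquad G(y)=W^{-p}(g*R)(Wy).$$
Our estimate is $\sigma^p\Phi(\mathbf y)$, where $\Phi(\mathbf y)=\sum_jG(y_j)$.

Because $R*\gamma_W=\psi$, we have $\mathbb E\,G(\theta_j+Z_j)=W^{-p}g(W\theta_j)$. Hence
$$\Big|\mathbb E\,\Phi(\boldsymbol\theta+\mathbf Z)-\sum_j|\theta_j|^p\Big|\le(\beta_p+\zeta)\,mW^{-p}. \tag{4}$$
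Also,
$$\|R\|_1\le C\big(\|\mathcal FR\|_1+\|(\mathcal FR)''\|_1\big)\le CW^4m^{1/2-2\zeta}.$$
It follows that $\Phi$ is Lipschitz in the Euclidean norm, with constant $\sqrt m\,\|G'\|_\infty\le CW^5m^{1-2\zeta}$.

By Gaussian concentration, $\Phi(\boldsymbol\theta+\mathbf Z)$ deviates from its mean by more than $m^\zeta$ times this constant only on a negligible event. Together with (3), this shows that outside negligible events,
$$|\Phi(\mathbf y)-\mathbb E\,\Phi(\boldsymbol\theta+\mathbf Z)|\le Cm^{1-\zeta}\log^3m=o(mW^{-p}).$$
By (4), the error of the estimate is then at most
$$(\beta_p+\zeta+o(1))\,m\left(\frac\sigma W\right)^p\le\epsilon\cdot\frac{\beta_p+\zeta+o(1)}{\beta_p}\left(\frac{(1+\zeta)^2}{(1-4\zeta)(1+\eta/2)}\right)^{p/2}.$$
This is less than $\epsilon$ when $\zeta$ is small enough and $m$ is large. ∎

## B Proof of Theorem 2

Give each product $j$ a uniform group $b(j)\in\{1,\dots,m\}$ and a uniform sign $e_j$, all independent. Define $(\Pi\mathbf a)_b=\sum_{j:b(j)=b}e_ja_j$. The triangle inequality gives $\|\Pi\mathbf a\|_1\le\|\mathbf a\|_1$.

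**Lemma 2.** *Let $m\le n$, $\mathbf a\in\mathbb R^n$, and $\lambda=\frac1{10}\sqrt{m/n}\,\|\mathbf a\|_1$. Then $\mathbf P(\|\Pi\mathbf a\|_1<\lambda)\le Cm^{-1/3}$ for an absolute constant $C$.*

*Proof.* Let $I$ index the $r=\lceil m^{1/3}\rceil$ entries of largest magnitude. Write $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'$ is the restriction to $I$, and put $\mathbf v=\Pi\mathbf a''$.

With probability at least $1-r^2/m$, the products in $I$ fall in distinct groups. These groups are independent of $\mathbf v$. By Markov's inequality, $\sum_{j\in I}|v_{b(j)}|\le\|\mathbf v\|_1/4$ with probability at least $1-4r/m$. When both events occur,
$$\|\Pi\mathbf a\|_1\ge\|\mathbf a'\|_1+\|\mathbf v\|_1-2\sum_{j\in I}|v_{b(j)}|\ge\|\mathbf a'\|_1+\tfrac12\|\mathbf v\|_1. \tag{5}$$
This proves the lemma if $\|\mathbf a'\|_1\ge\lambda$.

Otherwise, $M\triangleq\|\mathbf a''\|_\infty\le\lambda/r$ and $\|\mathbf a''\|_1\ge0.9\|\mathbf a\|_1$. Let $N_j$ be the size of the group containing $j$, so that $\mathbb EN_j\le2n/m$. The Khintchine, Cauchy–Schwarz, and Jensen inequalities give
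$$\mu\triangleq\mathbb E\|\mathbf v\|_1\ge\frac1{\sqrt3}\sum_j|a_j''|\,\mathbb E N_j^{-1/2}\ge0.9\sqrt{\frac m{6n}}\,\|\mathbf a\|_1\ge3\lambda.$$

Let $u^2=\mathbb Ev_1^2=\|\mathbf a''\|_2^2/m$. The Efron–Stein inequality gives $\mathrm{var}(\|\mathbf v\|_1)\le2mu^2$. Since $\mathbb Ev_1^4\le3u^4+M^2u^2$, Hölder's inequality gives
$$\mu=m\,\mathbb E|v_1|\ge\frac{mu^2}{\sqrt{3u^2+M^2}}.$$
If $u\ge M$, this implies $mu^2\le4\mu^2/m$. If $u<M$, it implies $mu^2\le2M\mu\le\mu^2/r$. In both cases, Chebyshev's inequality shows that $\|\mathbf v\|_1\ge2\mu/3\ge2\lambda$ with probability at least $1-C/r$. The lemma follows from (5). ∎

*Proof of Theorem 2.* Let $m=\lceil400n/\alpha^2\rceil$. If $m>n$, then $\alpha<20$, and Theorem 1 with $p=1$ and $\epsilon=D/2$ gives the required test.

Suppose that $m\le n$. Given $\mathbf x'\in[-\rho,\rho]^m$, the price changes $x_j=e_jx'_{b(j)}$ are feasible and satisfy $\langle\mathbf a_i,\mathbf x\rangle=\langle\Pi\mathbf a_i,\mathbf x'\rangle$. Apply Lemma 1 to the rows $\Pi\mathbf a_i$, with $p=1$, $\epsilon=D/2$, and $B=1/\eta$. Since $m\ge n^{2\eta}$, all $n$ errors are less than $D/2$ with probability at least $1-1/n$. Report "large" if some estimate is at least $3D/2$.

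If $d(\mathbf A)\le D$, then $\|\Pi\mathbf a_i\|_1\le D$ for every $i$. If some row has $\|\mathbf a_i\|_1\ge\alpha D$, then Lemma 2 gives $\|\Pi\mathbf a_i\|_1\ge2D$ with probability $1-o(1)$. The report is therefore correct with probability $1-o(1)$. The number of experiments is at most $8\beta^2c^2m^2/(\rho^2D^2\log m)$, and $\log m\ge2\eta\log n$. ∎

## C Proof of Theorem 3

*Proof.* It suffices to prove the inequality for each value of the seed and then average.

*The Gaussian posterior.* Under the prior $\gamma_\tau^n$, the posterior after $t$ observations is Gaussian for every adaptive rule. Denote it by $\mathcal N(\mathbf m_t,\Sigma_t)$, with $\mathbf m_0=\mathbf 0$ and $\Sigma_0=\tau^2\mathbf I$. Define
$$\mathbf u_t=\frac{\Sigma_{t-1}\mathbf z_t}{\sqrt{1+\mathbf z_t^\top\Sigma_{t-1}\mathbf z_t}},\qquad\xi_t=\frac{y_t-\langle\mathbf z_t,\mathbf m_{t-1}\rangle}{\sqrt{1+\mathbf z_t^\top\Sigma_{t-1}\mathbf z_t}}.$$
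The usual updating formulas are $\mathbf m_t=\mathbf m_{t-1}+\xi_t\mathbf u_t$ and $\Sigma_t=\Sigma_{t-1}-\mathbf u_t\mathbf u_t^\top$. Under this prior, $\xi_t$ is standard normal given $\mathcal H_{t-1}$. Since $\Sigma_s$ is positive semidefinite, every history satisfies
$$\sum_{t=1}^s\langle\mathbf u_t,\mathbf v\rangle^2\le\tau^2\|\mathbf v\|_2^2\quad\text{for all }\mathbf v\in\mathbb R^n. \tag{6}$$
In particular, (6) applies to vectors $\mathbf v$ that depend on the entire history.

*One experiment.* The likelihood ratio of $\mathcal H_t$ under the two priors is $\Lambda_t=\int F\,d\mathcal N(\mathbf m_t,\Sigma_t)$. From now on, we work under the prior $F\gamma_\tau^n$. Its posterior has density $F/\Lambda_t$ with respect to $\mathcal N(\mathbf m_t,\Sigma_t)$. Thus
$$\mathbf g_t\triangleq\mathbb E[\nabla\log F(\boldsymbol\theta)\mid\mathcal H_t]=\frac1{\Lambda_t}\int\nabla F\,d\mathcal N(\mathbf m_t,\Sigma_t),$$
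and $(\mathbf g_t)$ is a bounded martingale.

Given $\mathcal H_{t-1}$, the variable $\xi_t$ has density $\Lambda_t/\Lambda_{t-1}$ with respect to $\gamma_1$. Neither $\mathbf u_t$ nor $\Sigma_t$ depends on $\xi_t$. The derivative of the logarithm of this density is therefore $\langle\mathbf u_t,\mathbf g_t\rangle$.

Gross's inequality states that $\int f\log f\,d\gamma_1\le\frac12\int(f'/f)^2f\,d\gamma_1$ for a smooth positive density $f$. Applying it at each step of the chain rule for divergence gives
$$\mathrm{KL}\big(P_{F\gamma_\tau^n}\|P_{\gamma_\tau^n}\big)\le\frac12\,\mathbb E\sum_{t=1}^s\langle\mathbf u_t,\mathbf g_t\rangle^2. \tag{7}$$

*Summing over experiments.* We cannot apply (6) directly, because $\mathbf g_t$ changes with $t$. Set $\mathbf g_t=\mathbf g_s$ for $s<t\le2^{L-2}$. For each level $\ell=0,\dots,L-2$, partition $(0,2^{L-2}]$ into consecutive intervals of length $2^\ell$. For such an interval $I=(a,b]$, write $\Delta_I=\mathbf g_b-\mathbf g_a$.

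By the binary expansion of $t$, the vector $\mathbf g_t$ is the sum of $\mathbf g_0$ and at most one $\Delta_I$ from each level. This sum has at most $L$ terms. By Cauchy–Schwarz,
$$\langle\mathbf u_t,\mathbf g_t\rangle^2\le L\Big(\langle\mathbf u_t,\mathbf g_0\rangle^2+\sum_I\langle\mathbf u_t,\Delta_I\rangle^2\Big),$$
where we have enlarged the sum to include all intervals at all levels. Summing over $t$ and applying (6) gives
$$\sum_{t=1}^s\langle\mathbf u_t,\mathbf g_t\rangle^2\le L\tau^2\Big(\|\mathbf g_0\|_2^2+\sum_I\|\Delta_I\|_2^2\Big).$$
Martingale increments are orthogonal. Hence $\|\mathbf g_0\|_2^2$ and each of the $L-1$ levels contribute at most $\mathbb E\|\mathbf g_s\|_2^2$ in expectation. Substituting into (7) completes the proof. ∎

## D Proof of Theorem 4

Consider a pilot with $s$ experiments, and let $\sigma=c/(\rho\sqrt s)$. Let the first row of $\mathbf A$ be $\sigma\boldsymbol\theta$ and let the other rows be zero. The responses of the other products are independent noise, which we treat as part of the seed.

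Dividing the first response by $c$ gives model (1) with $\mathbf z_t=\mathbf x(t)/(\rho\sqrt s)$. The bound on price changes implies
$$\sum_{t=1}^sz_{tj}^2\le1\quad\text{for every }j. \tag{8}$$

### D.1 Priors That No Pilot Can Distinguish

**Lemma 3.** *Let $\tau\ge1$, $\zeta\in(0,1)$, $W>0$, and $v_0=\tau^2/(1+\tau^2)$. Let $f_0,f_1$ be probability densities on $\mathbb R$ such that $f_1-f_0$ is a Schwartz function whose Fourier transform vanishes on $[-W,W]$. For $b\in\{0,1\}$, define $\mu_b$ as follows: draw $T\sim f_b$, keep it with probability $(1-\zeta)e^{-T^2/(2\tau^2)}$, and otherwise replace it by an independent draw from $\gamma_\tau$. Then every adaptive rule satisfying (8) has*
$$\mathrm{TV}\big(P_{\mu_0^n},P_{\mu_1^n}\big)\le4\tau^2L\sqrt{n/\zeta}\;e^{-v_0W^2/2}.$$

The factor $\sqrt n$ is what yields the exact constant. A bound with $n$ in its place would give only half of the required number of experiments.

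*Proof.* Let $\pi_b\ge\zeta$ be the probability of replacement. The density of $\mu_b$ with respect to $\gamma_\tau$ is $(1-\zeta)\sqrt{2\pi}\,\tau f_b+\pi_b$. Hence $\mu_b\ge\zeta\gamma_\tau$ and $\mu_1-\mu_0=h\gamma_\tau$, where
$$h=(1-\zeta)\sqrt{2\pi}\,\tau\,(f_1-f_0)+\pi_1-\pi_0,\qquad\int h\,d\gamma_\tau=0.$$
We have $|\mathcal F(f_1-f_0)|\le2$ and $v_0\ge1/2$. For every $m\in\mathbb R$ and $v\ge v_0$, Fourier inversion gives
$$\Big|\int h'\,d\mathcal N(m,v)\Big|\le\frac{\tau}{\sqrt{2\pi}}\int_{|\omega|>W}2|\omega|\,e^{-v_0\omega^2/2}\,d\omega\le4\tau e^{-v_0W^2/2}\triangleq\Gamma. \tag{9}$$

We move from $\mu_0$ to $\mu_1$ in small steps. Choose a positive integer $M\ge2\|h\|_\infty/\zeta$, and define
$$\mu^{(\ell)}=\mu_0+\frac\ell M\,h\gamma_\tau\quad(0\le\ell\le M),\qquad f=1+\frac h{M\zeta}\in\Big[\frac12,\frac32\Big].$$
Each $\mu^{(\ell)}$ is a mixture of $\mu_0$ and $\mu_1$, so it is at least $\zeta\gamma_\tau$. For $\ell<M$, there is therefore a probability measure $\nu_\ell$ with
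$$\mu^{(\ell)}=\zeta\gamma_\tau+(1-\zeta)\nu_\ell,\qquad\mu^{(\ell+1)}=\zeta f\gamma_\tau+(1-\zeta)\nu_\ell.$$

Fix $\ell$, and let $J$ be the set of coordinates drawn from the first component. The pair $(J,\boldsymbol\theta_{J^c})$ has the same law under the two product priors, and we condition on it. After subtracting the known contribution of $\boldsymbol\theta_{J^c}$, we have an adaptive experiment on $\boldsymbol\theta_J$. Its two priors are $\gamma_\tau^J$ and $F\gamma_\tau^J$, where $F=\prod_{j\in J}f(\theta_j)$.

To apply Theorem 3, fix $j\in J$ and condition on $\mathcal H_s$ and on all coordinates other than $\theta_j$. The history determines every $\mathbf z_t$, and the likelihood is proportional to $\prod_t\exp(-(y_t-\langle\mathbf z_t,\boldsymbol\theta\rangle)^2/2)$. The conditional law of $\theta_j$ is thus proportional to $f\cdot\mathcal N(m,v)$ for some $m$, where
$$1/v=\tau^{-2}+\sum_tz_{tj}^2\le1/v_0$$
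by (8). By (9), the conditional mean of $\partial_j\log F=f'(\theta_j)/f(\theta_j)$ has absolute value
$$\frac{\big|\int f'\,d\mathcal N(m,v)\big|}{\int f\,d\mathcal N(m,v)}\le\frac{2\Gamma}{M\zeta}.$$
The same bound holds after averaging over the other coordinates in $J$.

Theorem 3 now bounds the conditional divergence by $2\tau^2L^2|J|\,\Gamma^2/(M\zeta)^2$. By Pinsker's inequality, the conditional total variation distance is at most $\tau L\Gamma\sqrt{|J|}/(M\zeta)$. Finally, $\mathbb E\sqrt{|J|}\le\sqrt{\zeta n}$, and summing over the $M$ steps gives $\tau L\Gamma\sqrt{n/\zeta}$. ∎

### D.2 Proof of Part (a)

Fix $\zeta\in(0,\min\{1,\beta_p\})$, to be chosen small. Let $V$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R\setminus[-1,1]$. We claim that some $\varphi\in V$ satisfies
$$\|\varphi\|_1=1,\qquad\int|t|^p\varphi(t)\,dt>\beta_p-\zeta.$$
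If not, the Hahn–Banach theorem gives a real function $e$ with $\|e\|_\infty\le\beta_p-\zeta$ such that $|t|^p-e(t)$ annihilates $V$. The Fourier transform of $|t|^p-e(t)$ is then supported in $[-1,1]$. This function therefore agrees almost everywhere with a member of $\mathcal E$, contradicting the definition of $\beta_p$.

Suppose that an $\epsilon$-accurate pilot uses fewer than $(1-\eta)s_p(n)$ experiments. By adding unused experiments, we may take $s=\lfloor(1-\eta)s_p(n)\rfloor$. Set
$$\tau^2=1/\zeta,\qquad W=(1+\zeta)\sqrt{\log n},\qquad f_1(t)=2W\varphi^+(Wt),\qquad f_0(t)=2W\varphi^-(Wt),$$
where $\varphi^+$ and $\varphi^-$ are the positive and negative parts. Since $\int\varphi=0$, both $f_0$ and $f_1$ are probability densities. Their difference is $2W\varphi(Wt)$, so Lemma 3 applies with $v_0=1/(1+\zeta)$. It gives
$$\mathrm{TV}\big(P_{\mu_0^n},P_{\mu_1^n}\big)=O(n^{-\zeta/2}\log n)\to0. \tag{10}$$

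Under $f_b$, we have $\mathbb E|T|^\ell=O(W^{-\ell})$ for every fixed $\ell>0$. Using $1-e^{-x}\le x$,
$$\int|t|^p\,d\mu_b=(1-\zeta)\int|t|^pf_b(t)\,dt+\zeta\int|t|^p\,d\gamma_\tau+O(W^{-2}).$$
The means of $d_p(\mathbf A)=\sigma^p\sum_j|\theta_j|^p$ under the two priors therefore differ by at least
$$\big(2(1-\zeta)(\beta_p-\zeta)-o(1)\big)\,n\left(\frac\sigma W\right)^p\ge2\epsilon\cdot\frac{(1-\zeta)(1-\zeta/\beta_p)-o(1)}{(1+\zeta)^p(1-\eta)^{p/2}}.$$
For small $\zeta$ and large $n$, this exceeds $2\epsilon$ by a positive constant. The variance of $d_p(\mathbf A)$ under either prior is $O(n\sigma^{2p})=O(n^{-1}\log^pn)$, which tends to zero.

Comparing $\hat d$ with the midpoint of the two means thus distinguishes the priors, with error probabilities summing to at most $2\delta+o(1)$. By (10), this sum is at least $1-o(1)$. Since $\delta<1/2$, this is a contradiction for large $n$. ∎

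### D.3 Proof of Part (b)

We now need priors whose mean absolute values differ by a large factor. In this subsection, $C$, $C_0$, and $C_1$ are absolute constants.

Fix a real Schwartz function $\psi$ with $\mathcal F\psi=1$ on $[-1,1]$. For $u\in(0,1]$, put $R=(\gamma_u-\gamma_{u^2})*\psi$. For a standard normal $Z$, Taylor's formula gives
$$(\gamma_u*\psi-\psi)(t)=u^2\,\mathbb E\Big[Z^2\int_0^1(1-x)\,\psi''(t-xuZ)\,dx\Big].$$
Applying this with $u$ and with $u^2$ shows that $\int(1+t^2)|R(t)|\,dt\le C_0u^2$.

Suppose that $C_0u^2\le1$. Since $\int R=0$, we have $\lambda\triangleq\int R^+=\int R^-\le1$. For $W\ge2$, define the probability densities
$$f_1(t)=\frac{W\,(\gamma_u+R^-)(Wt)}{1+\lambda},\qquad f_0(t)=\frac{W\,(\gamma_{u^2}+R^+)(Wt)}{1+\lambda}.$$
Their difference is a rescaling of the Schwartz function $\gamma_u-\gamma_{u^2}-R$, whose Fourier transform vanishes on $[-1,1]$. Lemma 3 therefore applies. We use it with $\tau=1$ and $\zeta=u^2/W$.

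Under $f_0$, we have $\mathbb E|T|\le Cu^2/W$. The probability of replacement is at most $\zeta+\mathbb ET^2/2\le Cu^2/W$. Hence $\int|t|\,d\mu_0\le C_1u^2/W$. Let $\delta'=1/2-\delta$ and $C_2=\max\{1,C_0,C_1/\delta'\}$. By Markov's inequality, under $\mu_0^n$,
$$\|\boldsymbol\theta\|_1\le C_2nu^2/W\quad\text{with probability at least }1-\delta'. \tag{11}$$

Under $\mu_1$, the event $u/W\le|\theta_j|\le2u/W$ has probability at least $\frac14e^{-1/2}\,\mathbf P(1\le|Z|\le2)>0.04$. By Hoeffding's inequality, under $\mu_1^n$,
$$\|\boldsymbol\theta\|_1\ge nu/(30W)\quad\text{with probability }1-o(1). \tag{12}$$

Now consider a $(D,\alpha)$-test. It must have $s\ge1$, because $\delta<1/2$. Choose
$$u=\frac1{30C_2\alpha},\qquad W=\frac{C_2nu^2\sigma}D,\qquad\kappa_\delta=\frac1{8\cdot30^4\,C_2^2}.$$
Then $C_0u^2\le1$. If $s$ violates the claimed bound, then $W^2>8\log n$ and $L=O(\log n)$. Since $1/u=O(\sqrt n)$, Lemma 3 gives
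$$\mathrm{TV}\big(P_{\mu_0^n},P_{\mu_1^n}\big)\le\frac{4L\sqrt{nW}}u\,e^{-W^2/4}\to0,$$
uniformly in $\alpha$ and $s$.

With these choices, the event in (11) is $d(\mathbf A)\le D$, and the event in (12) is $d(\mathbf A)\ge\alpha D$. The test therefore distinguishes the priors with error probabilities summing to at most $2\delta+\delta'+o(1)=1-\delta'+o(1)$. This contradicts the bound on total variation. ∎

## E Proof of Proposition 1

*Proof.* (a) Independently for each $j$, let $x_j$ be uniform on $[-\rho,\rho]$ with probability $1/(8K)$, and zero otherwise. With $\operatorname{sinc}u=(\sin u)/u$,
$$\mathbb E\cos\frac{\langle\mathbf a_i,\mathbf x\rangle}{\rho\epsilon}=\prod_j\Big(1-\frac{1-\operatorname{sinc}(a_{ij}/\epsilon)}{8K}\Big).$$
Let $k_i=\sum_j\min\{1,a_{ij}^2/\epsilon^2\}$. We have $\frac17\min\{1,u^2\}\le1-\operatorname{sinc}u\le2\min\{1,u^2\}$. The product is therefore at least $3/4$ if $k_i\le K$, and at most $e^{-10/7}<1/4$ if $k_i\ge80K$.

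Repeat $\mathbf x$ in $\lceil100c^2/(\rho\epsilon)^2\rceil$ experiments, and use the average response in place of $\langle\mathbf a_i,\mathbf x\rangle$. This changes the expected cosine by at most $1/10$. Average the cosines over $O(\log(n/\delta))$ independent draws of $\mathbf x$, and report "large" if some product's average is below $1/2$. Hoeffding's inequality and a union bound give the claim.

(b) Form random groups as in Appendix B, with $m\in[100K,200K)$ a power of two. Run an $m\times m$ Hadamard design on the groups $\lceil100c^2/(\rho^2\epsilon^2m)\rceil$ times. This estimates every entry of $\Pi\mathbf a_i$ without bias and with variance at most $\epsilon^2/100$. Estimate $a_{ij}$ by $e_j$ times the estimate for group $b(j)$.

Row $i$ has at most $K$ entries of magnitude at least $\epsilon$. The probability that one of them, other than $a_{ij}$, falls in group $b(j)$ is at most $1/100$. The smaller entries and the noise contribute an error with mean zero and variance at most $K\epsilon^2/m+\epsilon^2/100\le\epsilon^2/50$. The total error is therefore less than $\epsilon$ with probability at least $0.97$. Taking medians over $O(\log(n/\delta))$ independent repetitions and applying a union bound completes the proof. ∎
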